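# Iterate Averaging under Dependent Noise: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Granziol et al. state that iterate averaging keeps its variance reducing effect in high dimensions when the gradient noise comes from a Gaussian process. We give a short proof of their separation and variance results, for the same kernels and the same ranges of dimension, running time and distance. The proof uses Gaussian conditioning and Jensen's inequality in place of special function asymptotics. It also accounts for the dependence of the iterates on the noise field, which the original argument omits. Three clauses of the printed theorem are false, and we give counterexamples and replacements. One further clause, the coordinatewise asymptotic for the mean of the average, is recovered only under an extra decay condition. Without that condition we prove an additive estimate.

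## 1 Introduction

Neural networks are commonly trained by stochastic gradient descent. With a constant learning rate $\alpha$ and a quadratic true loss with Hessian $H$, the update is

$$w_{t+1}=(I-\alpha H)w_t-\alpha\epsilon_t, \tag{1}$$

where $\epsilon_t$ is the gradient noise. For independent noise, the variance of the last iterate $w_n$ persists, whilst that of the *Iterate Average* (IA) $w_{\rm avg}=\frac1n\sum_{t=1}^n w_t$ is of order $1/n$ [7].

The main theoretical result of Granziol, Baskerville, Wan, Albanie and Roberts [4, Theorem 2] extends this to $\epsilon_t=\nabla\eta(w_t)$, where $\eta$ is a single Gaussian field on $\mathbb R^P$. Their idea, which we keep, is that in high dimensions the iterates stay far apart, so that their noises are nearly uncorrelated.

Their separation argument passes through the incomplete gamma function, a confluent hypergeometric function, Laplace's method and Stirling's formula. It also assumes that each noise vector, given the past, has the law it would have in the independent model. Their variance computation then applies a covariance formula for fixed points at the points $w_t$, which depend on $\eta$. Neither of these last two steps is justified there.

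## 2 Contributions

- We prove separation from one Gaussian integral, with no independence assumption. For exponentially decaying kernels the whole theorem follows at once (Appendix A.1).
- We reach all other kernels by one further inequality and a martingale decomposition (Appendix A.2). No sum over pairs of covariances is evaluated. The IA variance estimate becomes two-sided and no longer needs its $k''$ term.
- We identify the clauses of the original statement that must be amended (Appendix A.3).

**Related Work & Motivation:** All comparisons are with the arXiv text of [4], and we make no claims about the treatments in its journal version or in the thesis [1]. Sequential conditioning along an optimisation path is a standard device. It is formalised by Benning [2] and used by Benning and Döring [3] for a fixed number of steps under a different scaling. Kong and Tao [5] observe that the fine scales of an objective can act as noise at large learning rates. Our Lemma 3 is a bounded-density variant of the selection bias bounds of Russo and Zou [8], and its first step is the method of mixtures [6]. Beyond textbook probability, the only result we import is Schoenberg's theorem [9].

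## 3 Iterate Averaging: Theory for Dependent Noise

**Notation:** We write $|\cdot|$ for the Euclidean and operator norms, $\|Y\|=(\mathbb E|Y|^2/P)^{1/2}$ for a random or deterministic vector $Y$, and $\langle\varphi(\lambda)\rangle=\frac1P\operatorname{Tr}\varphi(H)$. Coordinates refer to an eigenbasis of $H$.

As in the proof in [4], the learning rate and the kernel are fixed, and the eigenvalues do not degenerate: they lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,1/\alpha)$. Constants $C$ depend only on these data. The starting point $w_0$ is deterministic and arbitrary.

### 3.1 The independent model

Put $A=I-\alpha H$. Whatever the noise, unrolling (1) writes each $w\in\{w_n,w_{\rm avg}\}$ as

$$w=\mu-\sum_{t=0}^{n-1}M_t\epsilon_t,\qquad \sum_t|M_t|\le 1/\lambda_-, \tag{2}$$

where

$$\begin{aligned}
w_n:&\quad \mu=A^nw_0, && M_t=\alpha A^{n-1-t},\\
w_{\rm avg}:&\quad \mu=(\alpha nH)^{-1}A(I-A^n)w_0, && M_t=(nH)^{-1}(I-A^{n-t}).
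\end{aligned}$$

Let $\hat w$ be the Gaussian vector obtained when the $\epsilon_t$ are i.i.d. $\mathcal N(0,s^2I)$, with $s^2=\sigma^2/B$ for batch size $B$. Its normalised variance is $V=\frac{s^2}{P}\sum_t\operatorname{Tr}M_t^2$. As $n\to\infty$, geometric series give

$$V_n\sim\alpha s^2\Big\langle\frac1{\lambda(2-\alpha\lambda)}\Big\rangle,\qquad 0\le\frac{s^2}{n}\Big\langle\frac1{\lambda^2}\Big\rangle-V_{\rm avg}\le \frac C{n^2}. \tag{3}$$

### 3.2 The dependent model

Now let $\epsilon_t=\epsilon(w_t)$ with $\epsilon=\nabla\eta$. Here $\eta$ is a centred, continuously differentiable Gaussian field with covariance $k(-|w-w'|^2/2)$, and $k'(0)=s^2>0$. The covariance between $\epsilon(w)$ and $\epsilon(w+d)$ is

$$K(d)=k'(-|d|^2/2)\,I-k''(-|d|^2/2)\,dd^T,\qquad K(0)=s^2I.$$

The decay assumed in [4] holds automatically for such kernels, by (4) below.

**Theorem 1.** *Let $P,n\to\infty$ with $\log n=o(P)$. Let $\delta=o(P^{1/2})$ and put $\rho=k'(-\delta^2/2)$. The following hold for large $P$.*

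*(i) With probability at least $1-n^2(\sqrt e/2)^P$, which tends to $1$, the points $w_0,\dots,w_n$ are mutually more than $\delta$ apart.*

*(ii) The last iterate satisfies*
$$\frac1P\operatorname{Tr}\operatorname{Cov}(w_n)\sim\frac{\alpha\sigma^2}{B}\Big\langle\frac1{\lambda(2-\alpha\lambda)}\Big\rangle.$$

*(iii) The average satisfies $\big|\frac1P\operatorname{Tr}\operatorname{Cov}(w_{\rm avg})-V_{\rm avg}\big|\le C\rho$. In particular,*
$$\frac1P\operatorname{Tr}\operatorname{Cov}(w_{\rm avg})\le\frac{\sigma^2}{Bn}\Big\langle\frac1{\lambda^2}\Big\rangle+C\Big(k'(-\tfrac{\delta^2}2)+P^{-1}\delta^2k''(-\tfrac{\delta^2}2)\Big).$$

*(iv) Each $w\in\{w_n,w_{\rm avg}\}$ can be coupled with its Gaussian counterpart so that $\|w-\hat w\|\le C\sqrt n\,\rho$. Moreover, $\|\mathbb Ew-\mu\|\le C\min(\sqrt\rho,\sqrt n\,\rho)$.*

The moments here are unconditional. The mean and variance estimates also hold conditionally on the event in (i), by (8) below.

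**Corollary 1.1.** *If $(n^3P)^{1/2}\rho\to0$ for some admissible $\delta$, then for fixed $w_{0,i}\ne0$,*

$$\mathbb Ew_{n,i}=(1-\alpha\lambda_i)^nw_{0,i}+o(1/n),\qquad \mathbb Ew_{{\rm avg},i}\sim\frac{1-\alpha\lambda_i}{\alpha\lambda_in}\,w_{0,i}.$$

*If $k'(-x)=O(e^{-cx})$ for some $c>0$, this applies throughout the range $\log n=o(P)$.*

*Proof.* By (iv), each coordinate of $\mathbb Ew-\mu$ is $O(\sqrt{nP}\rho)=o(1/n)$. For the last sentence, take $\log(nP)\ll\delta^2\ll P$. ∎

**Relation to the printed statement:** Parts (i)–(iii) contain the separation and variance claims of [4, Theorem 2], as restated in its appendix. Three printed clauses fail, as Appendix A.3 shows.

1. The main text has $\langle1/\lambda\rangle$ in the IA bound. The factor $\langle1/\lambda^2\rangle$ in its appendix is the correct one.
2. The relation $\mathbb Ew_{n,i}\sim e^{-\alpha\lambda_in}w_{0,i}$ is false as a statement about ratios. The original proof uses only an additive approximation at this point.
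3. The vectors $w_n$ and $w_{\rm avg}$ need not be exactly Gaussian.

Part (iv) replaces the last two.

## 4 Conclusion

At well separated points, past gradients reveal almost nothing about the fine scales of the field. Every step therefore receives fresh Gaussian noise. This noise keeps the next iterate away from its predecessors, and it also averages out the coarse scales.

**Limitations:** For slowly decaying kernels outside the condition of Corollary 1.1, we neither prove nor refute the coordinatewise equivalence for $\mathbb Ew_{{\rm avg},i}$. There we have only the root mean square estimate in (iv). We do not treat a non-zero mean function, or a kernel or learning rate that varies with $P$.

## A Derivations

### A.1 Conditioning and separation

Schoenberg's theorem states that if $\varphi$ is continuous and $\varphi(|x-y|^2/2)$ is positive semidefinite in every dimension, then $\varphi(r)=\int e^{-ur}\pi(du)$ for a finite measure $\pi$ on $[0,\infty)$. Apply it to $\varphi(r)=k(-r)$. The measure $\nu(du)=u\,\pi(du)$ has total mass $s^2$, lives on $(0,\infty)$, and satisfies

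$$k'(-r)=\int e^{-ur}\nu(du),\qquad K(d)=\int(I-u\,dd^T)e^{-u|d|^2/2}\,\nu(du). \tag{4}$$

In particular $k''\ge0$, and $k'(-r)$ decreases to $0$.

Call a quantity *negligible* if it is $O(e^{-cP})$ for some $c>0$. It stays negligible when multiplied by a fixed power of $nP$. It is also $o(\rho)$, because $\rho\ge\nu((0,u])e^{-u\delta^2/2}=e^{-o(P)}$ for a large fixed $u$.

Fix $a_0>0$ with $\nu((a_0,\infty))\ge s^2/2$, and fix a cutoff $a\in[0,a_0]$. Each integrand in the formula for $K$ is a covariance kernel, namely that of the gradient of a squared exponential field. We may therefore write

$$\epsilon=f+h,$$

with independent centred Gaussian fields whose kernels $K_f$ and $K_h$ are the integrals over $(0,a]$ and $(a,\infty)$. The coarse part $f$ has a smooth version, so both parts can be taken continuous. When $a=0$, we have $f=0$. Set

$$f_t=f(w_t),\quad h_t=h(w_t),\quad v=\nu((0,a]),\quad s_a^2=s^2-v,\quad \tau=\frac{\alpha s}2,\quad \ell=\frac{\tau\sqrt P}2 .$$

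Constants $C$ will not depend on $a$, though negligible terms and the meaning of "large $P$" may. Since $1+x\le2e^{x/4}$,

$$|K_h(d)|\le\kappa_a:=2\int_{(a,\infty)}e^{-u\ell^2/4}\nu(du)\qquad\text{for }|d|\ge\ell. \tag{5}$$

Here $\kappa_a$ is negligible for $a>0$, and $\kappa_0\le2\rho$ for large $P$.

**Lemma 1.** *There are i.i.d. $\mathcal N(0,I)$ vectors $\zeta_t$, independent of $f$, with the following properties. The point $w_t$ is measurable for $\mathcal F_t=\sigma(f,\zeta_0,\dots,\zeta_{t-1})$. Given $\mathcal F_t$, the field $h$ is Gaussian and $h(y)\sim\mathcal N(m_t(y),\,s_a^2I-Q_t(y))$. Here $m_0=0$, $Q_0=0$ and, for $\mathcal F_t$-measurable matrices $L_t(y)$,*

$$\begin{gathered}
h_t=m_t(w_t)+S_t^{1/2}\zeta_t,\qquad S_t=s_a^2I-Q_t(w_t),\\
m_{t+1}(y)=m_t(y)+L_t(y)\zeta_t,\qquad Q_{t+1}(y)=Q_t(y)+L_t(y)L_t(y)^T.
\end{gathered}\tag{6}$$

*If the block matrix $G_t=(K_h(w_i-w_j))_{i,j<t}$ is invertible, then $Q_t(y)=RG_t^{-1}R^T$, where $R$ is the block row $(K_h(y-w_j))_{j<t}$.*

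*Proof.* We use induction on $t$. Given $\mathcal F_t$, the point $w_t$ is a constant, so $h_t\sim\mathcal N(m_t(w_t),S_t)$. Standardise $h_t$ to obtain $\zeta_t$, using auxiliary independent normals on the null space of $S_t$.

Given $\mathcal F_t$, the pair $(h,\zeta_t)$ is jointly Gaussian. Regressing $h$ on $\zeta_t$ gives (6), with $L_t(y)=\operatorname{Cov}(h(y),\zeta_t\mid\mathcal F_t)$. The covariance updates involve only the locations $w_j$, so they produce the usual formula for conditioning at fixed points. ∎

Let $\Omega_t\in\mathcal F_t$ be the event that $w_0,\dots,w_t$ are mutually more than $\ell$ apart.

**Lemma 2.** *Let $P$ be large and $t<n$. On $\Omega_t$, the law of $w_{t+1}$ given $\mathcal F_t$ is Gaussian with covariance $\succeq\tau^2I$, and $|Q_t(w_t)|\le b_a:=4n\kappa_a^2/s^2$. Moreover, $\mathbb P(\Omega_n^c)\le n^2(\sqrt e/2)^P$.*

*Proof.* The matrix $G_{t+1}$ dominates the corresponding matrix for the cutoff $a_0$. On $\Omega_t$, bounding the off-diagonal blocks of the latter by (5) gives

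$$G_{t+1}\succeq(s^2/2-n\kappa_{a_0})I\succeq (s^2/4)I.$$

Its principal block $G_t$ and its Schur complement $S_t$ inherit this lower bound. The first fact gives $|Q_t(w_t)|\le n\kappa_a^2\cdot4/s^2$. The second shows that the conditional covariance $\alpha^2S_t$ of $w_{t+1}$ is at least $\tau^2I$.

A Gaussian vector $X$ with covariance $\succeq\tau^2I$ has density at most $(2\pi\tau^2)^{-P/2}$. Hence, for every $y$,

$$\mathbb P(|X-y|\le\ell)\le\frac{e^{2\ell^2/\tau^2}}{(2\pi\tau^2)^{P/2}}\int e^{-2|x-y|^2/\tau^2}dx=\Big(\frac{\sqrt e}2\Big)^P. \tag{7}$$

Thus $\mathbb P(\Omega_t\setminus\Omega_{t+1})\le n(\sqrt e/2)^P$, and we sum over $t$. ∎

Since $\ell>\delta$ for large $P$, this proves part (i).

The event $\Omega_n^c$ can also be ignored in moment estimates. Indeed $0\preceq Q_t\preceq s_a^2I$, so (6) always gives $|h_t|\le s\sum_{j\le t}|\zeta_j|$, and hence $\mathbb E|h_t|^4\le Cn^4P^2$. The case $a=0$ gives the same bound for $\epsilon_t$, and therefore for $f_t=\epsilon_t-h_t$. By Cauchy–Schwarz, uniformly in $t<n$,

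$$\|1_{\Omega_n^c}Y\|\ \text{ is negligible for } Y\in\{\epsilon_t,f_t,h_t,\zeta_t\}. \tag{8}$$

*Proof of Theorem 1 for exponentially decaying kernels.* Suppose that $k'(-x)=O(e^{-cx})$ and take $a=0$. Then $\kappa_0=2k'(-\ell^2/4)$ is negligible, and so is $b_0$. On $\Omega_n$, equation (6) and Lemma 2 give

$$|\epsilon_t-s\zeta_t|\le\sqrt{b_0}\sum_{j\le t}|\zeta_j|.$$

Put $\hat w=\mu-s\sum_tM_t\zeta_t$. By (2) and (8), $\|w-\hat w\|$ is negligible. Together with (3), this gives (ii)–(iv). ∎

### A.2 Proof of Theorem 1 for general kernels

The next lemma bounds a random field at a point that may depend on the field, provided that the point is spread out.

**Lemma 3.** *Let $U:\mathbb R^P\to\mathbb R^P$ be a random field, jointly measurable for a $\sigma$-field $\mathcal F$ and the Borel sets. Suppose that $\mathbb Ee^{\theta\cdot U(y)}\le2e^{b|\theta|^2/2}$ for all $y$ and $\theta$, where $b>0$. Suppose that, on an event $\Omega\in\mathcal F$, the vector $X$ has conditional density at most $(\pi\tau^2)^{-P/2}$ given $\mathcal F$. Then for every deterministic $y_0$,*

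$$\|1_\Omega U(X)\|^2\le4b\big(2+\tau^{-2}\|1_\Omega(X-y_0)\|^2\big).$$

*Proof.* Averaging the hypothesis over $\theta\sim\mathcal N(0,I/(2b))$ gives $\mathbb Ee^{|U(y)|^2/(4b)}\le2^{1+P/2}$. Put

$$Y=1_\Omega\Big(\frac{|U(X)|^2}{4b}-\frac{|X-y_0|^2}{\tau^2}\Big).$$

The density bound gives

$$\mathbb Ee^Y\le1+\int(\pi\tau^2)^{-P/2}e^{-|y-y_0|^2/\tau^2}\,\mathbb Ee^{|U(y)|^2/(4b)}\,dy\le1+2^{1+P/2}\le e^{2P}.$$

By Jensen's inequality $\mathbb EY\le2P$, which is the claim. ∎

Put $p_t=\mathbb E[f_t\mid\mathcal F_{t-1}]$, with $\mathcal F_{-1}$ trivial.

**Lemma 4.** *Uniformly in $t<n$, and up to negligible additive terms,*

$$\|f_t\|\le C\sqrt v,\qquad \|p_t\|\le C\sqrt\rho,\qquad\|h_t-s_a\zeta_t\|\le C\sqrt n\,\kappa_a.$$

*Proof.* The case $t=0$ is immediate. Let $D=1+\max_{t\le n}\|w_t-A^tw_0\|$, which is finite by the fourth moment bound above. We first prove the estimates with $CD$ in place of $C$.

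Each estimate uses Lemma 3 with $\mathcal F=\mathcal F_{t-1}$, $\Omega=\Omega_{t-1}$ and $y_0=A^tw_0$. Lemma 2 supplies the density bound, and (8) handles the failure of separation. The first two estimates are trivial if $v=0$.

*First estimate.* Take $U=f$, $b=v$ and $X=w_t$.

*Second estimate.* Let $Z\sim\mathcal N(0,I)$ be independent of everything else, and put $\bar f(y)=\mathbb E_Zf(y+\tau Z/\sqrt2)$. This is a centred Gaussian vector. By (4) and (7), its covariance is

$$\mathbb EK_f(\tau Z)\preceq\mathbb E\,k'(-\tau^2|Z|^2/2)\,I\preceq\big(\rho+s^2(\sqrt e/2)^P\big)I\preceq2\rho I.$$

On $\Omega_{t-1}$, the conditional law of $w_t$ is that of $X+\tau Z/\sqrt2$. Here $X$ is conditionally Gaussian and independent of $Z$, with the same conditional mean as $w_t$ and covariance $\succeq\tau^2I/2$. Since $f$ is $\mathcal F_{t-1}$-measurable, $p_t=\mathbb E[\bar f(X)\mid\mathcal F_{t-1}]$ on this event. Also $\|1_\Omega(X-y_0)\|\le D$. Apply conditional Jensen, and then Lemma 3 with $U=\bar f$ and $b=2\rho$.

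*Third estimate.* For fixed $y$, compute $\mathbb Ee^{\theta\cdot h(y)}=e^{s_a^2|\theta|^2/2}$ by conditioning on $\mathcal F_{t-1}$. This gives

$$\mathbb E\exp\big(\theta\cdot m_{t-1}(y)-\tfrac12\theta^TQ_{t-1}(y)\theta\big)=1.$$

Hence $U(y)=m_{t-1}(y)1_{\{|Q_{t-1}(y)|\le b_a\}}$ satisfies the hypothesis of Lemma 3 with $b=b_a$. On $\Omega_t$ we have $Q_{t-1}(w_t)\preceq Q_t(w_t)\preceq b_aI$, so (6) gives

$$|h_t-s_a\zeta_t|\le|U(w_t)|+\sqrt{b_a}\,\big(|\zeta_{t-1}|+|\zeta_t|\big).$$

Apply Lemma 3 with $X=w_t$.

It remains to bound $D$, which does not depend on $a$. For $a>0$, the first and third estimates give

$$D\le1+\lambda_-^{-1}\max_{t<n}\|\epsilon_t\|\le C+C\big(\sqrt v+o(1)\big)D.$$

As $v\to0$ when $a\downarrow0$, a sufficiently small fixed $a$ yields $D\le C$. ∎

*Proof of Theorem 1.* Part (i) was proved above. Let

$$W=\sum_tM_t\epsilon_t,\qquad N_a=s_a\sum_tM_t\zeta_t,\qquad T=\tfrac1P\operatorname{Tr}\operatorname{Cov}(w)=\|W-\mathbb EW\|^2.$$

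The vector $N_a$ is centred Gaussian, with $\|N_a\|=(s_a/s)\sqrt V$. Centring does not increase $\|\cdot\|$, so

$$\big|\sqrt T-(s_a/s)\sqrt V\big|\le\|W-N_a\|. \tag{9}$$

Decompose

$$W-N_a=\sum_tM_t(h_t-s_a\zeta_t)+\sum_tM_t(f_t-p_t)+\sum_tM_tp_t. \tag{10}$$

Since $f_t$ is $\mathcal F_t$-measurable, the terms of the middle sum are martingale differences, and hence orthogonal. We use the triangle inequality on the other two sums. Lemma 4, (2) and (5) then give

$$\|W-N_0\|\le C\sqrt n\,\rho, \tag{11}$$

$$\|W-N_a\|\le C\Big(v\sum_t|M_t|^2\Big)^{1/2}+C\sqrt\rho\qquad(a>0). \tag{12}$$

*Part (ii).* The claim does not involve $\delta$, so take $\delta=P^{1/4}$, for which $\rho\to0$. Since $s-s_a\le\sqrt v$, equations (9) and (12) give $\limsup|\sqrt T-\sqrt{V_n}|\le C\sqrt v$. Let $a\downarrow0$ and use (3), noting that $V_n\ge\alpha^2s^2$.

*Part (iii).* Here $V_{\rm avg}$ and $\sum_t|M_t|^2$ are at most $C/n$. If $n\rho\le1$, then (9) and (11) give

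$$|T-V_{\rm avg}|\le C\sqrt n\rho\,\big(n^{-1/2}+\sqrt n\rho\big)\le C\rho.$$

If $n\rho>1$, then (9) and (12) with $a=a_0$ show that both $T$ and $V_{\rm avg}$ are at most $C(1/n+\rho)\le C\rho$. The displayed inequality in (iii) follows from (3) and $k''\ge0$.

*Part (iv).* Take $\hat w=\mu-N_0$. Then (11) gives both the coupling and the bound $\|\mathbb EW\|\le C\sqrt n\rho$. Finally, take expectations in (10) with $a=a_0$. The middle sum drops out, and Lemma 4 gives $\|\mathbb EW\|\le C\sqrt\rho$. ∎

### A.3 Why the amendments are needed

This subsection is not used in the proof. Take $k(x)=e^x$, so that $s=1$, and $H=\lambda I$.

**The IA constant and the mean.** Let $\lambda<1$, $n=\lceil\log P\rceil$, $\delta=P^{1/4}$ and $w_{0,1}=1$. By Appendix A.1, $\|w-\hat w\|$ is negligible. Thus $\frac1P\operatorname{Tr}\operatorname{Cov}(w_{\rm avg})\sim1/(n\lambda^2)$, whereas the bound with $\langle1/\lambda\rangle$ is asymptotic to the smaller quantity $1/(n\lambda)$. Also,

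$$e^{\alpha\lambda n}\,\mathbb Ew_{n,1}=\big((1-\alpha\lambda)e^{\alpha\lambda}\big)^n+o(1)\longrightarrow0,$$

so $\mathbb Ew_{n,1}\not\sim e^{-\alpha\lambda n}$.

**Exact Gaussianity.** Let $w_0=0$, $n=2$, $g=\epsilon_0$ and $J=K(\alpha g)$. Given $g$, we have $\epsilon_1\sim\mathcal N(Jg,I-J^2)$. Each of $w_2$ and $w_{\rm avg}$ is a non-zero multiple of a centred isotropic vector $Y=\beta g+\epsilon_1$ with $\beta>0$, and

$$\mathbb E|Y|^2=(1+\beta^2)P+2\beta\,\mathbb E\big[|g|^2(1-\alpha^2|g|^2)e^{-\alpha^2|g|^2/2}\big]+\mathbb E\big[|Jg|^2-\operatorname{Tr}J^2\big].$$

The first expectation on the right is asymptotic to $-\alpha^2P^2(1+\alpha^2)^{-P/2-2}$. The second is $O(P^3(1+2\alpha^2)^{-P/2})$. Hence $\operatorname{Var}Y_1<1+\beta^2$ for large $P$.

On the other hand, conditioning on $g$ and completing the square gives

$$e^{-(1+\beta^2)\theta^2/2}\,\mathbb Ee^{\theta Y_1}=\mathbb E\exp\big(\theta(Jg)_1-\tfrac12\theta^2(J^2)_{11}\big),$$

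where on the right $g=Z+\beta\theta e_1$, with $Z\sim\mathcal N(0,I)$ and $J=K(\alpha g)$. As $\theta\to\infty$, the integrand tends to $1$ pointwise, so by Fatou's lemma the lower limit is at least $1$. If $Y_1$ were Gaussian with variance below $1+\beta^2$, the limit would be $0$. So neither $w_2$ nor $w_{\rm avg}$ is Gaussian.
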